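# The Entropic Optimality Front: Second-Order Stability, Tight Smoothed Size and Exact Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Optimality Front of a Markov Decision Process lists the policies that maximize the Entropic Risk Measure as the risk parameter varies. Marthe, Bounan, Garivier and Vernade explore it with a first-order stability theorem. We strengthen that theorem to a two-sided, second-order certificate, valid on the whole extended real line and asymptotically exact at simple breakpoints. Consider $S$ states, $K$ actions, horizon $H$, nonzero transition probabilities at least $e^{-\ell}$, and independent rewards with densities at most $\phi$. We prove that the expected number of breakpoints is $O(SH^2\min\{\phi K,\sqrt{\ell\phi K}\})$, whereas the previous bound was exponential. This order is tight in all five parameters when $\phi\ge 2H$ and $S,H\gtrsim\log(\phi K)$. The certificate also yields an algorithm that finds every policy of the front in expected polynomial time.

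## 1 Introduction

A planner in a Markov Decision Process (MDP) often cares about bad outcomes as well as the average return. The Entropic Risk Measure (EntRM) expresses this concern and can still be optimized by dynamic programming [2]. Its parameter $\beta$, however, is hard to choose in advance, and criteria such as the Entropic Value at Risk require a search over all its values [3].

Marthe et al. [1] therefore proposed to compute all the EntRM-optimal policies once, and to select among them afterwards. Their main theorem gives an interval of parameters on which an optimal policy stays optimal, and their algorithm jumps from one such interval to the next. They observe that the resulting *Optimality Front* is small and quick to compute. Their proven bound on its size is nevertheless exponential, and their algorithm can skip policies. They leave the optimal complexity of the search as an open problem.

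We address these questions through a change of the risk parameter that makes all value functions uniformly smooth (Section 3). It gives a stronger stability theorem, valid for every MDP (Theorem 4.1). For randomly perturbed rewards, we then determine the size of the front up to a universal constant (Theorem 4.3). In the same model we compute the front with about $\log\log$ of the problem size dynamic programs per breakpoint, plus an additive term (Theorem 4.4).

## 2 Planning over All Risk Levels

### 2.1 Entropic risk in MDPs

The MDP has $S$ states, $K\ge2$ actions, horizon $H\ge2$, transitions $p_h(\cdot\mid x,a)$ and rewards $r_h(x,a)\in[-1,1]$. We fix $\ell\ge3$ such that every nonzero transition probability is at least $e^{-\ell}$. Policies are deterministic and Markov. The return $R_h^\pi(x,a)$ is the total reward of steps $h,\dots,H$ when $a$ is played in $x$ at step $h$ and $\pi$ is followed afterwards.

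Let $\mathrm{EntRM}_\beta[X]=\beta^{-1}\log\mathbb E e^{\beta X}$. At $\beta=-\infty,0,+\infty$ it is defined by continuity as $\min X$, $\mathbb EX$ and $\max X$. Put
$$Q_h^\pi(x,a)=\mathrm{EntRM}_\beta[R_h^\pi(x,a)],\qquad V_h^\pi(x)=Q_h^\pi(x,\pi_h(x)).$$
Their maxima over $\pi$ satisfy the Bellman equations [2]
$$Q_h^*(x,a)=r_h(x,a)+\mathrm{EntRM}_\beta[V_{h+1}^*(X')],\qquad V_h^*(x)=\max_aQ_h^*(x,a),\tag{1}$$
where $X'\sim p_h(\cdot\mid x,a)$ and $V^*_{H+1}=0$. A policy is *optimal* if $V_h^\pi(x)=V_h^*(x)$ for all $(h,x)$.

A *deviation* from $\pi$ is a triple $\tau=(h,x,a)$ with $a\ne\pi_h(x)$. Its *advantage* is $A_\tau=V_h^\pi(x)-Q_h^\pi(x,a)$. By backward induction, $\pi$ is optimal exactly when all its advantages are nonnegative. It is the only optimal policy exactly when they are all positive.

A parameter with several optimal policies is a *tie*. When there are finitely many ties, the optimal policy is constant between them, and the ties where it changes are the *breakpoints*. We write $B$ for their number. The *Optimality Front* consists of the resulting $B+1$ intervals and their policies.

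### 2.2 Known guarantees and their limitations

**Stability.** Marthe et al. [1, Theorem 4.3] show that a policy which is uniquely optimal at $\beta$ remains optimal within the radius
$$\frac{|\beta|}{2}\min_\tau\frac{A_\tau}{H-h}\quad(\beta\ne0),\qquad 2\min_\tau\frac{A_\tau}{(H-h)^2}\quad(\beta=0).\tag{2}$$
This radius does not depend on whether an advantage is increasing or decreasing. Bäuerle, Pitera and Stettner [4, 5] study related stability questions for the average and discounted criteria.

**Size and computation of the front.** The bound of [1, Proposition F.1] on $B$ is $K^{2SH}$ times the number of possible returns. We know of no polynomial bound, even for random MDPs. The search in [1] uses a cutoff $\beta_{\min}$ and a minimal step $\varepsilon$, so it may miss intervals shorter than $\varepsilon$. The grid of Hau et al. [3] approximates optimal values and does not identify the front.

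**Smoothed analysis.** Random perturbations often remove worst-case behavior [6, 7]. They make the number of breakpoints of parametric shortest paths polynomial [8]. That problem is linear in its parameter, whereas two entropic value functions can cross many times. For a fixed objective, smoothed polynomial bounds are known for deterministic games [9, 10], and superpolynomial smoothed lower bounds for policy iteration in MDPs [11].

This leaves the following question. *How large is the front of a perturbed MDP, and can all of it be found at a cost close to its size?*

## 3 A uniform scale for the risk parameter

We parametrize $\beta\in[-\infty,+\infty]$ by
$$\beta(\theta)=\ell\,\frac{\theta|\theta|}{(1-|\theta|)^2},\qquad\theta\in[-1,1].$$
A dot denotes a derivative in $\theta$. Set
$$M_h=64\,\ell\,(H-h)^2,\qquad M=M_1.$$

**Proposition 3.1.** *For all $\pi,h,x,a$, the function $u(\theta)=Q_h^\pi(x,a;\theta)$ is $C^1$ on $[-1,1]$. It satisfies $0\le\dot u\le M_h/16$ and $\dot u(-1)=\dot u(0)=\dot u(1)=0$. Away from these three points,*
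$$-M_h/2\le\operatorname{sign}(\theta)\,\ddot u\le M_h.$$

Thus the risk-neutral point and the two extreme attitudes need no separate treatment. Taking maxima over policies, we also see that each $Q_h^*(x,a)$ is nondecreasing in $\theta$, and that the difference of any two of these functions is $M$-Lipschitz.

## 4 Structural Results on the Optimality Front

We first bound the optimality intervals, then count them, and finally compute them. The proofs are in the appendices.

### 4.1 Stability and size

Let $\pi$ be optimal at $\theta$. Advantages at step $H$ do not depend on the parameter. For the other deviations, define
$$\Delta_\tau=\frac{\dot A_\tau+\sqrt{\dot A_\tau^2+4M_hA_\tau}}{2M_h},\qquad\Delta=\min_{\tau:\,h<H}\Delta_\tau.$$
Here $\Delta_\tau$ is the larger root of $\delta\mapsto A_\tau+\dot A_\tau\delta-M_h\delta^2$.

**Theorem 4.1 (Second-order stability).** *In any MDP, let $\pi$ be optimal at $\theta$, and let $\theta'=\theta+\delta\in[-1,1]$ with $\delta\ne0$. Write $\beta,\beta'$ for the corresponding risk parameters, and set*
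$$\omega_h=|\beta-\beta'|\min\Big\{\frac{(H-h)^2}{2},\ \frac{2(H-h)}{\max(|\beta|,|\beta'|)}\Big\},$$
*with $\omega_h=2(H-h)$ if $\beta$ or $\beta'$ is infinite. Let $\tau$ range over the deviations with $h<H$.*

1. *If every $\tau$ satisfies*
$$A_\tau(\theta)\ge\min\{\omega_h,\ -\dot A_\tau(\theta)\delta+M_h\delta^2\},$$
*then $\pi$ is optimal at $\theta'$. For $0<\delta\le\Delta$, all the $A_\tau(\theta')$ are in fact positive.*
2. *If some $\tau$ satisfies $A_\tau(\theta)\le-\dot A_\tau(\theta)\delta-M_h\delta^2$, then $\pi$ is not optimal at $\theta'$.*
3. *Suppose an optimality interval of $\pi$ has right endpoint $\theta_b<1$, and every $A_\tau$ that vanishes at $\theta_b$ has nonzero slope there. Then at $\theta=\theta_b-d$ we have $\Delta=d-O(d^2)$ as $d\downarrow0$.*

The term $\omega_h$ restates the estimates of [1], so the certified set always contains the interval given by (2). The quadratic term changes the behavior near a breakpoint $\beta_b\ne0$. There, (2) covers a limiting fraction of the remaining distance that is strictly below one and at most
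$$\min\{(H-h)|\beta_b|/4,\ \ell/(2|\beta_b|)\},\tag{3}$$
where $h$ is the step at which the action changes. This fraction is tiny for both weak and strong risk aversion. Under the hypothesis of part 3, the fraction covered by $\Delta$ tends to one.

To count the intervals, we use the bounded-density model of Beier and Vöcking [7].

**Definition 4.2.** A random MDP is *$\phi$-smooth* if its transitions are fixed and its rewards $r_h(x,a)\in[-1,1]$ are independent, each with a density bounded by $\phi$.

An adversary may thus choose the transitions and confine each reward to an interval of length $1/\phi$. The planner sees the realized rewards. Conditionally on its transitions, the uniform random MDP of [1, Proposition 4.4] is a special case.

**Theorem 4.3 (Size of the front).** *Every $\phi$-smooth MDP satisfies*
$$\mathbb E B\le SH(H-1)\min\{\phi K,\ 16\sqrt{\ell\phi K}\}.$$
*Conversely, there are universal constants $c,C>0$ with the following property. For all $K\ge2$, $\ell\ge3$, $\phi\ge2H$ and $\min(S,H)\ge C\log(\phi K)$, some $\phi$-smooth MDP satisfies*
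$$\mathbb EB\ge c\,SH^2\min\{\phi K,\ \sqrt{\ell\phi K}\},$$
*even if only the breakpoints with $\beta<0$ are counted.*

For rewards uniform on $[-1,1]$, this gives $\mathbb EB\le SKH^2/2$ whatever the transitions. Some assumption on the rewards is necessary. Indeed, with $S=H$, $K=2$, $\ell=3$ and $\phi=e^{H/C}/2$, the lower bound is exponential in $H$.

### 4.2 Computing the front exactly

**Crossing a breakpoint.** Steps of length $\Delta$ approach a breakpoint but never pass it. We therefore add a second certificate, which allows one tie. Let $\tau_1$ be a deviation with the smallest advantage, step $H$ included, and set
$$\Delta^\times=\frac1{8M}\min\Big\{|\dot A_{\tau_1}|,\ \min_{\tau\ne\tau_1}A_\tau\Big\}.$$
Within this distance only $\tau_1$ can become optimal, and its advantage is strictly monotone.

**Sweeps.** A *sweep* at $\theta$ solves (1) and returns an optimal policy, its advantages and their slopes. For finite $\beta\ne0$, the slopes follow from
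$$\partial_\beta Q_h^\pi(x,a)=\sum_{x'}\tilde p(x')\Big[\partial_\beta V_{h+1}^\pi(x')+\frac{r_h(x,a)+V_{h+1}^\pi(x')-Q_h^\pi(x,a)}\beta\Big],$$
where $\tilde p(x')\propto p_h(x'\mid x,a)e^{\beta V^\pi_{h+1}(x')}$. At $\theta\in\{-1,0,1\}$ the slopes vanish. A sweep takes $O(S^2KH)$ real operations and stores no return distribution.

> **Algorithm 1 (Certified Front Iteration).** Start with $\theta=-1$ and an empty list, and repeat:
> 1. Run a sweep at $\theta$, obtaining $\pi$, $\Delta$ and $\Delta^\times$.
> 2. If all advantages are positive and $\pi$ is not the last entry of the list, append $\pi$.
> 3. If $\theta=1$, return the list. Otherwise set $\theta\leftarrow\min\{1,\ \theta+\max(\Delta,\Delta^\times)\}$.

**Theorem 4.4 (Exact computation).**

1. *Consider any MDP in which each $r_H(x,\cdot)$ has a unique maximizer. If Algorithm 1 stops, it returns exactly the policies of the front, in order. Each breakpoint can then be located to precision $\varepsilon$ in $\theta$ with $O(\log\log(1/\varepsilon))$ further policy evaluations.*
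2. *On a $\phi$-smooth MDP the algorithm stops almost surely, and its expected number of sweeps is*
$$O\Big((1+\mathbb EB)\log\log(\ell\phi SKH)+\sqrt{\ell\phi KSH^3}\Big).$$

**On the cost.** The algorithm needs no precision parameter, no cutoff and no knowledge of $\phi$. By Theorem 4.3, its expected running time is polynomial in $S,K,H,\ell,\phi$. Any method that runs a sweep in each interval needs $B+1$ sweeps. In the range of our lower bound, and for $\ell\le\phi KSH$, Algorithm 1 is therefore worst-case optimal among such methods up to the $\log\log$ factor.

## 5 Limitations and Discussion

**Random model.** Theorem 4.1 and part 1 of Theorem 4.4 apply to stationary MDPs as well. The expected bounds use independence across time steps, and we do not know whether they survive a perturbation shared by all steps. The lower bound requires $\phi\ge2H$, so the front may be smaller under larger noise.

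**Model of computation.** We count exact real operations, including $\exp$, $\log$ and square roots. We do not analyze rounding errors or report experiments.

**Equivalent policies.** Like the theorem and algorithm of [1], we track the optimal action at every pair $(h,x)$. The appendix of [1] also merges policies that have the same return law from the initial distribution. Merging can only decrease $B$, and the lower bound still holds (end of Appendix D).

## 6 Conclusion

On a suitable scale, entropic values have curvature $O(\ell H^2)$ at all risk levels. This gives a stability theorem that is asymptotically exact, a tight smoothed bound on the Optimality Front, and a search that misses no policy. Stationary perturbations are the main case left open.

## A Smoothness and stability

### A.1 Proof of Proposition 3.1

For $h=H$ the function is constant. Let $n=H-h\ge1$ and $X=R_h^\pi(x,a)$. The variable $X$ lies in an interval of length $2n$. Each of its atoms has probability at least $e^{-L}$, where $L=n\ell\ge3$.

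We use only these two facts. Since $\mathrm{EntRM}_\beta[X]=-\mathrm{EntRM}_{-\beta}[-X]$, it therefore suffices to treat $0<\theta<1$.

**Tilted moments.** Let $\Lambda(\beta)=\log\mathbb Ee^{\beta X}$, $U=\Lambda/\beta$ and $W=\beta X-\Lambda$. Write $\tilde{\mathbb E}$ for expectation under the law with density $e^W$. Put
$$v=\Lambda'',\qquad\kappa=\beta\Lambda'-\Lambda=\tilde{\mathbb E}W,\qquad k=\kappa/\beta^2.$$
Differentiation in $\beta$ gives $\kappa'=\beta v$, $U'=k$ and $U''=(v-2k)/\beta$.

The quantity $v$ is the tilted variance of $X$, so $0\le v\le n^2$. Integrating $\kappa'$ from $0$ gives $0\le k\le n^2/2$.

Every atom has tilted probability at most one, so $W\le L$. Hence $\kappa\le L$. Splitting according to whether $W\ge1$, we also get
$$\beta^2v\le\tilde{\mathbb E}(W-1)^2\le(L-1)^2+\sup_{s\le1}e^s(s-1)^2=(L-1)^2+4/e\le L^2.$$

**Change of variable.** Let $w=\theta/(1-\theta)$ and $\bar w=\max(1,w)$, so that $\beta=\ell w^2$. The preceding bounds imply
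$$v\le n^2/\bar w^4,\qquad k\le n^2/(2\bar w^4).$$
We have $\dot\beta=2\ell w(1+w)^2$ and $\ddot\beta=2\ell(1+w)^3(1+3w)$. Therefore
$$0\le\dot u=k\dot\beta\le4\ell n^2\,w/\bar w^2,$$
$$\ddot u=4\ell(1+w)^4v-2\ell(1+w)^3(3+w)k\ \in[-32\ell n^2,\ 64\ell n^2].$$
The first bound tends to zero as $w\to0$ and as $w\to\infty$. Since $u$ is continuous on $[-1,1]$, it is $C^1$, with zero derivative at $-1$, $0$ and $1$. ∎

### A.2 Proof of Theorem 4.1

An advantage is the difference of two functions covered by Proposition 3.1. Thus $|\ddot A_\tau|\le\frac32M_h$ outside three points, and
$$|A_\tau(\theta+\delta)-A_\tau(\theta)-\dot A_\tau(\theta)\delta|\le\tfrac34M_h\delta^2.\tag{4}$$

Next, with the notation of A.1, we check that $|U(\beta)-U(\beta')|\le\omega_h$. The first entry of the minimum follows from $U'\le n^2/2$. For the second, let $0<\beta<\beta'<\infty$. Then $\beta'U(\beta')\le\beta U(\beta)+(\beta'-\beta)\max X$, which gives
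$$U(\beta')-U(\beta)\le2n(\beta'-\beta)/\beta'.$$
Two finite negative parameters are handled by symmetry. In all remaining cases the trivial bound $2n$ suffices.

Both terms of $A_\tau$ are nondecreasing in $\theta$, so $|A_\tau(\theta')-A_\tau(\theta)|\le\omega_h$. Together with (4), this proves the first claim of part 1. For $0<\delta\le\Delta$, the quadratic $A_\tau+\dot A_\tau\delta-M_h\delta^2$ is nonnegative, and (4) gives $A_\tau(\theta')>0$. Part 2 also follows directly from (4).

For part 3, suppose that $A_\tau(\theta+d)=0$ with $d>0$, and that $\dot A_\tau(\theta)<0$. By (4), $A_\tau$ is positive on $(\theta,\theta+\Delta_\tau]$, so $\Delta_\tau<d$. At $\theta$ we have
$$A_\tau=|\dot A_\tau|\Delta_\tau+M_h\Delta_\tau^2,\qquad 0\le A_\tau-|\dot A_\tau|d+M_hd^2,$$
the inequality by (4). Combining them yields
$$0<d-\Delta_\tau\le2M_hd^2/|\dot A_\tau(\theta)|.\tag{5}$$
At least one $A_\tau$ vanishes at $\theta_b$. Each one that does has negative slope there, so (5) applies to it for small $d$. The other $\Delta_\tau$ stay bounded away from zero. ∎

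**The fraction (3).** If $A_\tau$ vanishes at $\beta_b\ne0$, the limiting fraction covered by (2) is at most $|\beta_b|\,|\partial_\beta A_\tau|/(2n)$. The derivative is a difference of two nonnegative quantities $k$. Each satisfies $k\le\min\{n^2/2,\ n\ell/\beta_b^2\}$, which gives (3). Each also satisfies $k=|\tilde{\mathbb E}X-U|/|\beta_b|<2n/|\beta_b|$, so the fraction is below one.

## B Upper bound on the number of breakpoints

By (1), $Q_h^*(x,a)-r_h(x,a)$ depends only on the rewards of later steps. Let $g_{h,x}(\theta)$ be the difference between the two largest of the numbers $Q_h^*(x,a;\theta)$. The first claim below is the winner-gap argument of [7].

**Lemma B.1.** *In a $\phi$-smooth MDP, $\Pr(g_{h,x}(\theta)\le\epsilon)\le\phi K\epsilon$ for every fixed $\theta$ and $\epsilon\ge0$. Almost surely, there are finitely many ties.*

*Proof.* The event requires $Q_h^*(x,a)-\max_{b\ne a}Q_h^*(x,b)\in[0,\epsilon]$ for some $a$. Given the other rewards, this confines $r_h(x,a)$ to an interval of length $\epsilon$.

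A finite nonzero tie is a zero of $\mathbb Ee^{\beta R_h^\pi(x,a)}-\mathbb Ee^{\beta R_h^\pi(x,b)}$ for one of finitely many choices of $\pi,h,x$ and $a\ne b$. The derivative of this function at $0$ is $r_h(x,a)$ plus a quantity independent of it, so it is almost surely nonzero. A finite exponential sum that is not identically zero has finitely many real zeros. ∎

Let $B_{h,x}$ count the breakpoints at which the action at $(h,x)$ changes. Then $B\le\sum_{h,x}B_{h,x}$ and $B_{H,x}=0$. Fix $(h,x)$ with $n=H-h\ge1$. We use the grids $\delta\mathbb Z\cap[-1,1]$ with $\delta=2^{-j}$. By Lemma B.1, almost surely none of their points is a tie.

**The linear bound.** This step resembles the stability analysis of Follow the Perturbed Leader [12]. For an action $b$, write
$$Q_h^*(x,b)=r_b+q_b(\theta),\qquad m_b(\theta)=\max_{a\ne b}Q_h^*(x,a).$$
Both $q_b$ and $m_b$ are nondecreasing and independent of $r_b=r_h(x,b)$.

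Let $z<z'$ be consecutive grid points. If $b$ is optimal at $z'$ but not at $z$, then
$$r_b+q_b(z)\le m_b(z)\le m_b(z')\le r_b+q_b(z').$$
Given the other rewards, this has probability at most $\phi\,(q_b(z')-q_b(z))$. Since $q_b\in[-n,n]$, summing over cells and actions shows that the expected number of cells whose endpoints have different optimal actions is at most $2n\phi K$. For small $\delta$ this number equals $B_{h,x}$. Fatou's lemma gives
$$\mathbb EB_{h,x}\le2n\phi K.\tag{6}$$

**The square-root bound.** At a breakpoint $\theta_b$ with left policy $\pi^-$ and right policy $\pi^+$, let
$$J=\dot V_h^{\pi^+}(x;\theta_b)-\dot V_h^{\pi^-}(x;\theta_b).$$
We have $J\ge0$, because the difference of the two values is nonpositive just left of $\theta_b$ and nonnegative just right of it.

The derivative of $V_h^*(x)$ vanishes at $\pm1$, is $M_h$-Lipschitz between breakpoints, and jumps by $J$ at each of them. Hence $\sum J\le2M_h$. For any $\lambda>0$, at most $2M_h/\lambda$ breakpoints have $J\ge\lambda$.

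Now take a breakpoint with $J<\lambda$ at which the action at $(h,x)$ changes. Let $z$ be the last grid point before it. For small $\delta$, the policy $\pi^-$ is optimal at $z$, and so
$$g_{h,x}(z)\le V_h^{\pi^-}(x;z)-V_h^{\pi^+}(x;z)\le\lambda\delta.$$
For small $\delta$, distinct breakpoints also give distinct points $z$. There are $2/\delta$ possible points. By Lemma B.1 and Fatou's lemma, the expected number of these breakpoints is at most $2\phi K\lambda$. Choosing $\lambda=\sqrt{M_h/(\phi K)}$ gives
$$\mathbb EB_{h,x}\le2M_h/\lambda+2\phi K\lambda=32\,n\sqrt{\ell\phi K}.\tag{7}$$

Summing (6) and (7) over $(h,x)$ proves the upper bound of Theorem 4.3. ∎

## C Analysis of Algorithm 1

Advancing by means of parabolic minorants is a classical device in global optimization [13]. Here we must also pass the breakpoints safely and count the steps. We write $s=\max(\Delta,\Delta^\times)$.

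### C.1 Correctness

**Lemma C.1.** *Let $\pi$ be optimal at $\theta$, let $\tau_1=(h,x,a)$ be a deviation, and let $\delta>0$. Suppose that all other advantages are at least $8M\delta$ at $\theta$. Then, within distance $\delta$ of $\theta$,*
$$A_{\tau_1}=Q_h^*(x,\pi_h(x))-Q_h^*(x,a),$$
*and every tie is a zero of $A_{\tau_1}$.*

*Proof.* At $\theta$ we have $Q^\pi=Q^*$, and differences of $Q^*$-values are $M$-Lipschitz. Hence every deviation other than $\tau_1$ keeps a strictly smaller $Q^*$-value than the action of $\pi$. In particular, $\pi$ stays greedy at all steps after $h$, so $Q_h^\pi=Q_h^*$. Both claims follow. ∎

*Proof of Theorem 4.4, part 1.* We claim that the closed interval between two consecutive iterates contains at most one tie.

- If $s=\Delta$, only its left endpoint can be a tie, by Theorem 4.1 and the hypothesis on $r_H$.
- If $s=\Delta^\times>0$, Lemma C.1 applies with $\delta=s$. Moreover $|\dot A_{\tau_1}|\ge8Ms$ at the left endpoint, and $\dot A_{\tau_1}$ is $2M$-Lipschitz. So $A_{\tau_1}$ is strictly monotone on the interval and has at most one zero.

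If the algorithm stops, there are therefore finitely many ties, and an iterate lies strictly between any two of them. Since $\pm1$ are iterates, every component of the set of non-ties contains an iterate. The list is thus the sequence of policies of the front.

A breakpoint $\theta_b$ lies in $(\theta,\theta+s]$ for some iterate $\theta$, and necessarily $s=\Delta^\times$. Let $\sigma=|\dot A_{\tau_1}(\theta)|\le M$. On $[\theta,\theta_b]$ the function $A_{\tau_1}$ decreases to zero, with slope at most $-\sigma/2$.

Starting from $\theta$, advance repeatedly by $\Delta_{\tau_1}$, and let $d$ be the remaining distance to $\theta_b$. Initially $4Md/\sigma\le1/2$. By (5), each move replaces this quantity by at most its square. So $O(\log\log(1/\varepsilon))$ moves give $d\le\varepsilon$. ∎

### C.2 Short steps are rare

From now on the MDP is $\phi$-smooth. Let $P=\phi SHK^2M$. Since $\phi\ge1/2$, we have $P\ge M\ge192$.

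**Lemma C.2.** *Let $I\subset[-1,1]$ be a fixed closed interval of length $\delta\le1$. Outside an event of probability at most $360P^2\delta^2$, we have $s>\delta$ for every $\theta\in I$ and every policy optimal at $\theta$.*

*Proof.* Fix $z\in I$. For $a\ne b$, put
$$G(h,x,a,b)=Q_h^*(x,b;z)-Q_h^*(x,a;z).$$
Given all rewards except $r_h(x,a)$, the event $|G|\le\epsilon$ has probability at most $2\phi\epsilon$. To a deviation $(h,x,a)$ from $\pi$ we attach the quadruple with $b=\pi_h(x)$.

Suppose $s\le\delta$ for some $\theta\in I$ and some policy $\pi$ optimal at $\theta$. Let $\tau$ attain the minimum defining $\Delta$. Then
$$A_\tau=M_h\Delta^2-\dot A_\tau\Delta\le M\delta^2+|\dot A_\tau|\delta\le2M\delta.\tag{8}$$

*Case 1: another deviation has advantage at most $8M\delta$.* By the Lipschitz property, both attached quadruples have $|G|\le9M\delta$. Call them $(h,x,a,b)$ and $(h',x',a',b')$, ordered so that $h\le h'$.

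The second $G$ does not depend on $r_h(x,a)$. This is clear if $(h,x)\ne(h',x')$, and otherwise it holds because $a\notin\{a',b'\}$. Each such pair of quadruples therefore has probability at most $(18\phi M\delta)^2$. There are at most $(SHK^2)^2$ pairs, so this case has probability at most $324P^2\delta^2$.

*Case 2: all other advantages exceed $8M\delta$.* Then $\tau=\tau_1$, and $\Delta^\times\le\delta$ forces $|\dot A_\tau|\le8M\delta$. Now (8) gives $A_\tau\le9M\delta^2$. By Lemma C.1 and (4),
$$|G|=|A_\tau(z)|\le18M\delta^2.$$
A union bound over quadruples shows that this case has probability at most $36P\delta^2$. ∎

Cover $[-1,1]$ by $2/\delta$ such intervals and let $\delta\to0$. Almost surely, $s$ is bounded away from zero over all parameters and all optimal policies. In particular, the algorithm stops.

We also recover the conclusion of [1, Proposition 4.4]. At a breakpoint, the left policy has $\Delta=0$, hence $\Delta^\times>0$. Only one of its advantages vanishes, so only one action changes. Almost surely,
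$$B=\sum_{h,x}B_{h,x}.\tag{9}$$

### C.3 Proof of Theorem 4.4, part 2

Two consecutive iterates cannot both be ties. It therefore suffices to count the steps that start at a non-tie, excluding the last step. These have $\Delta>0$, and their intervals $[\theta,\theta+\Delta)$ are disjoint subsets of $[-1,1]$.

Let $\delta_0=(\phi KSHM)^{-1/2}\le1$, and let $\epsilon$ be the largest power of $1/2$ not exceeding $P^{-2}$. For each step, let $\tau=(h,x,a)$ attain $\Delta$, and put $\sigma=-\dot A_\tau(\theta)$. Since $A_\tau(\theta)=\sigma\Delta+M_h\Delta^2$, inequality (4) gives
$$A_\tau(\theta+y)\le M\Delta^2+\sigma(\Delta-y)+My^2.\tag{10}$$
Every step belongs to at least one of the following four classes.

**Short steps: $s\le\epsilon$.** A closed interval of length $\delta$ contains at most two iterates with $s\in(\delta/2,\delta]$. By Lemma C.2, the expected number of such iterates is at most $1440P^2\delta$. Summing over dyadic $\delta\le\epsilon$ gives $O(1)$.

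**Long steps: $\Delta>\delta_0/2$.** There are at most $4/\delta_0$ of them.

**Flat steps: $\Delta\le\delta_0/2$ and $\sigma<8M\sqrt{\delta_0\Delta}$.** The policy is optimal on $[\theta,\theta+\Delta]$. On that interval, (10) gives
$$g_{h,x}\le A_\tau\le10M\delta_0^{1/2}\Delta^{3/2}.$$
Suppose $\Delta\in(\delta,2\delta]$, where $\delta=2^{-j}\delta_0$ and $j\ge2$. Then $[\theta,\theta+\Delta)$ contains a point of $\delta\mathbb Z$ at which some gap is at most $30M\delta_0^{1/2}\delta^{3/2}$. By Lemma B.1, the expected number of such points is at most
$$\frac3\delta\cdot SH\phi K\cdot30M\delta_0^{1/2}\delta^{3/2}=\frac{90\cdot2^{-j/2}}{\delta_0}.$$
The sum over $j$ is $O(1/\delta_0)$.

**Steep steps: $\Delta\le\delta_0/2$ and $\sigma\ge8M\sqrt{\delta_0\Delta}$.** Let $\bar\theta$ be the right end of the interval of the front containing $\theta$, and put $\nu=\Delta^{3/2}\delta_0^{-1/2}\le\Delta$. If $\theta+\Delta+\nu\le1$, then (10) gives
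$$A_\tau(\theta+\Delta+\nu)\le5M\Delta^2-8M\Delta^2<0.$$
In all cases, then, $\bar\theta\le\theta+\Delta+\nu$.

A later counted step in the same interval starts at some $\theta'\ge\theta+\Delta$, and its radius $\Delta'$ satisfies $\theta'+\Delta'\le\bar\theta$. Hence
$$\Delta'/\delta_0\le(\Delta/\delta_0)^{3/2}.$$
The $j$-th steep step of the interval thus has $\Delta\le2^{-(3/2)^{j-1}}$, and it starts within $2\Delta$ of $\bar\theta$. Once $2\Delta\le\epsilon$, it is either short or leaves the interval. Each of the $B+1$ intervals therefore contains $O(\log\log P)$ steep steps that are not short.

Adding the four classes gives $O((1+\mathbb EB)\log\log P+1/\delta_0)$. Finally, $P\le64(\ell\phi SKH)^3$ and $1/\delta_0\le8\sqrt{\ell\phi KSH^3}$. ∎

## D Lower bound on the number of breakpoints

We fold a difference of values repeatedly, doubling its number of sign changes each time, as in the sawtooth construction for neural networks [14]. Here a fold compares a decision with a fair coin toss, and it must tolerate noise. Throughout, $t=-\beta\in[\ell,\infty]$. By choosing $C$ large, we may assume that $S$, $H$ and $\phi K\ge4H$ exceed any fixed constant.

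### D.1 Wires and folds

At each $(h,x)$, split the actions into two groups of at least $\lfloor K/2\rfloor$ actions each. The actions of a group share their transitions. Choose a *nominal reward* $\bar r_h(x)\in[-\frac12,\frac12]$, and draw each reward uniformly from $[\bar r_h(x)-1/\phi,\ \bar r_h(x)]$.

Only the best action of a group matters. Its reward is $\bar r_h(x)-\xi$, where the *loss* $\xi\ge0$ is a minimum of at least $\lfloor K/2\rfloor$ uniform variables on $[0,1/\phi]$. Thus
$$\mathbb E\xi\le2/(\phi K).\tag{11}$$

The *signal* of a pair of states $(x^+,x^-)$ at step $h$ is the continuous function $t\mapsto V_h^*(x^+)-V_h^*(x^-)$. Let $(y^+,y^-)$ have signal $D$ at step $h+1$. For an *offset* $o\in[0,1]$, give $x^\pm$ the nominal rewards $\mp o/2$, and connect the pairs in one of two ways.

- **Wire.** Every action moves $x^\pm$ to $y^\pm$. Without losses, the new signal is $D-o$.
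- **Fold.** At $x^+$, one group leads to $y^+$ and the other to $y^-$. At $x^-$, every action leads to $y^+$ or $y^-$ with equal probability. Without losses, the new signal is $f_t(|D|)-o$, where
$$f_t(z)=\frac1t\log\frac{1+e^{tz}}2,\qquad f_\infty(z)=z.$$

We have $f_t(0)=0$, and $f_t(z)\ge\max\{z/2,\ z-1/\ell\}$ for $z\ge0$. If the four losses at $x^\pm$ are at most $\eta$, they change the new signal by at most $\eta$.

A signal has *type* $(N,\alpha)$, with $\alpha>0$, if there are $N+1$ increasing values of $t$ at which it alternates in sign and has absolute value at least $\alpha$.

**Lemma D.1.** *Let $D$ have type $(N,\alpha)$ with $\alpha\ge\min\{4o,\ 2o+1/\ell\}$, and let $0\le\eta<o$. Then any signal within $\eta$ of $f_t(|D|)-o$ has type $(2N,o-\eta)$.*

*Proof.* At the $N+1$ given points, $f_t(|D|)\ge2o$, so the new signal is at least $o-\eta$. Between two consecutive such points $D$ has a zero, where the new signal is at most $-o+\eta$. ∎

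### D.2 Coarse stage

We first take all losses to be zero. Let $q$ be the largest integer with $20\cdot2^q\le H$, and put $n=2^{q+3}$. In the last $n$ steps we use three states $y^+,y^-,y^0$:

- The state $y^-$ is absorbing, with nominal reward $0$.
- The states $y^+$ and $y^0$ have nominal rewards $\frac12$ and $-\frac12$. Both move to $y^0$ with probability $e^{-\ell}$, and to $y^+$ otherwise.

At step $H-n+1$, the signal of $(y^+,y^-)$ is
$$\frac12+(n-1)\Big(\frac12-\frac1t\log(1-e^{-\ell}+e^{t-\ell})\Big).$$
At $t=\ell$ it is at least $n/4$, since $(\log2)/3<1/4$. At $t=\infty$ it equals $1-n/2\le-n/4$. It therefore has type $(1,b_q)$, where $b_i=2^{i+1}-1$.

Continue backward in time on the same pair. A fold of offset $0$ feeding $b_{i-1}$ wires of offset $1$ takes $2^i$ steps and produces $f_t(|D|)-b_{i-1}$. Since $b_i=2b_{i-1}+1$, Lemma D.1 shows that it turns type $(N,b_i)$ into type $(2N,b_{i-1})$. Apply this for $i=q,\dots,1$.

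The result has type $(2^q,1)$, and at most $10\cdot2^q\le H/2$ steps have been used in total. At all earlier steps, connect the pair to itself by wires of offset $0$.

Restoring the losses lowers each optimal value by an amount between $0$ and $H/\phi\le1/2$. Hence, at every step $h\le H/2$, the pair $(y^+,y^-)$ has type $(2^q,\frac12)$, where $2^q>H/40$.

### D.3 Fine stage

Put $\eta=48/(\phi K)$, $\eta_j=(3/2)^j\eta$ and $\rho=\max\{\eta,\sqrt{\eta/\ell}\}$. Define $\alpha_0=2\eta$ and, for $j\ge1$,
$$o_j=\alpha_{j-1}+\eta_j,\qquad\alpha_j=\min\{4o_j,\ 2o_j+1/\ell\}.$$

From $\alpha_j\le4\alpha_{j-1}+4\eta_j$ we get
$$4^{-j}\alpha_j\le2\eta+4\eta\sum_{i\ge1}(3/8)^i\le5\eta,$$
and hence $o_j\le2\cdot4^j\eta$. Since $\alpha_j=2\alpha_{j-1}+2\eta_j+\min\{2o_j,1/\ell\}$, it follows that
$$2^{-j}\alpha_j\le2\eta+2\eta\sum_{i\ge1}(3/4)^i+\sum_{i\ge1}\min\{2^{i+2}\eta,\ 2^{-i}/\ell\}\le8\eta+8\sqrt{\eta/\ell}\le16\rho.$$
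For the last sum, each term is at most the geometric mean $2\sqrt{\eta/\ell}$, and the terms form two geometric progressions, of ratios $2$ and $1/2$.

Let $m$ be the largest integer with $32\cdot2^m\rho\le1$. Then $0\le m\le\log_2(\phi K)$, and $o_j\le\alpha_j\le\frac12$ for $1\le j\le m$. Moreover,
$$2^m>\frac1{64\rho}\ge\frac{\min\{\phi K,\sqrt{\ell\phi K}\}}{3072}.\tag{12}$$

Set $Y_m=(y^+,y^-)$, and add $m$ new pairs $Y_{m-1},\dots,Y_0$. At every step, make $Y_{j-1}$ a fold of $Y_j$ with offset $o_j$. The remaining $S-2m-3$ states are *probes*. A probe has nominal reward $0$, and its two groups lead to the two states of $Y_0$.

### D.4 Counting

Fix a probe $x$ and a step $h\le H/2-m-1$. Consider the event that:

- the two losses at $(h,x)$ are at most $\eta_0$;
- for $j=1,\dots,m$, the four losses of $Y_{j-1}$ at step $h+j$ are at most $\eta_j$.

By (11) and Markov's inequality, this event fails with probability at most $\sum_{j\ge0}8/(\phi K\eta_j)=1/2$.

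At step $h+m+1$, the pair $Y_m$ has type $(2^q,\alpha_m)$. On the event, $m$ applications of Lemma D.1 show that $Y_0$ has type $(2^{q+m},2\eta)$ at step $h+1$. The difference between the values of the probe's two groups is within $\eta$ of this signal. The better group therefore alternates, and $B_{h,x}\ge2^{q+m}$.

For $C$ large, there are at least $S/2$ probes and at least $H/4$ admissible steps. By (9),
$$\mathbb EB\ge\frac S2\cdot\frac H4\cdot\frac12\cdot\frac H{40}\cdot2^m.$$
Together with (12), this proves the lower bound of Theorem 4.3. All the counted breakpoints have $\beta\le-\ell$, and all nonzero transition probabilities are at least $e^{-\ell}$. ∎

**Merged policies.** Pair up the probes, and turn one state of each pair into a *feeder*. Under every action, a feeder stays in place or moves to its probe with equal probability. Take the initial distribution uniform on the feeders.

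Every remaining probe is then reached with positive probability at every step $h\ge2$, under every policy. Just after a breakpoint at such a probe, the previous policy is strictly suboptimal from the initial distribution, so the optimal return law changes. The lower bound thus holds, with a smaller constant, when policies with equal return laws are identified.
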